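# Optimal Width for the Smallest NTK Eigenvalue of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how wide a two-layer ReLU network with Gaussian initialization must be for its neural tangent kernel (NTK) matrix to inherit the smallest eigenvalue $\lambda$ of the infinite width limit. We consider $n$ worst-case points without nearly antipodal pairs, in any fixed dimension $d\ge3$. The known lower bound is $\Omega(n)$, and matrix concentration gives $O(n\log n/\lambda)$. We show that there are two different thresholds. The matrix becomes invertible at width $\Theta(n^{1-1/(d-1)}/\lambda)$. Our main result is that a constant fraction of $\lambda$ is retained only at width

$$\tilde\Theta\Big(n^{1-\frac{2}{d(d-1)}}\big/\lambda\Big),$$

where the upper and lower bounds differ by one logarithm. For convex two-layer networks with squared loss, these are the widths at which gradient descent reaches zero error, and at which it does so at the rate predicted by the NTK. The upper bounds extend to standard networks under a scaled coupled initialization. The main upper bound combines an uncertainty principle for ReLU activations with Busemann's intersection inequality. The lower bounds come from two data examples: 1) a small grid, and 2) a projective image of a grid together with points that mask its informative neurons.

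## 1 INTRODUCTION

Most convergence proofs for wide networks with squared loss start from the same step. One assumes that the infinite width NTK matrix (Jacot et al., 2018) has smallest eigenvalue $\lambda>0$, and shows that the kernel matrix of the finite network has smallest eigenvalue $\Omega(\lambda)$ at initialization. For *convex* (or *gated*) two-layer ReLU networks, whose activations are frozen, this step is the whole analysis. The paper *NTK with Convex Two-Layer ReLU Networks* (Anonymous) proposes this reduction as a route to the open linear vs. quadratic gaps on the worst-case width. It shows that $O(n^{d-1})$ weighted neurons, one in each activation cone, reproduce $\lambda$ exactly. We ask how many *random* neurons are needed. It turns out that some cones can be missed without harm, and that the answer depends on the dimension through an unusual exponent.

**Related work** For arbitrary data, Du et al. (2019) proved convergence of gradient descent at width $O(\lambda^{-4}n^6)$, and Song and Yang (2019) at width $O(\lambda^{-4}n^4)$. Munteanu et al. (2022) reached $O(\lambda^{-2}n^2)$ with the coupled initialization of Daniely (2020). They also proved a lower bound of $\Omega(n)$ and left the gap open.

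For the eigenvalue step alone, the matrix Chernoff bound (Tropp, 2012) gives width $O(\|X\|^2\lambda^{-1}\log n)$, where $X$ is the data matrix. Bounds of this type appear in (Fiat et al., 2019; Oymak and Soltanolkotabi, 2020) and, for separated data in arbitrary dimension, in (Karhadkar et al., 2024). Since $\|X\|^2\ge n/d$, this width is of order $n\log n/\lambda$ in fixed dimension. To our knowledge, it is the best previous worst-case bound. Width $\tilde O(n/d)$ suffices for random high-dimensional data (Montanari and Zhong, 2022). Gated networks were introduced by Fiat et al. (2019), and their convex form was studied by Mishkin et al. (2022).

Our proofs build on several earlier ideas. Leverage scores are a standard tool for random features (Bach, 2017b). Capping them by reweighting is due to Cohen et al. (2015), and Lemma 4.3 refines their bound on the reweighted mass. Lower bounds on kernel eigenvalues in terms of point separation are classical (Narcowich and Ward, 1991; Ball, 1992). Lemma 4.1 is a version that survives the deletion of neurons, in the spirit of Donoho and Stark (1989). Its minimax step is an elementary case of the duality for multilinear inequalities of Carbery et al. (2023).

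## 2 PRELIMINARIES ON NEURAL NETWORKS

Throughout, $d\ge3$ is fixed and $k=d-1$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $P$ for the standard Gaussian measure on $\mathbb R^d$, and $\|\cdot\|_{L^p}$ for its norms.

**Standard and convex two-layer ReLU networks** The data $X$ consists of unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with targets $|y_i|\le1$. A standard network and a convex network of width $m$ compute, respectively,

$$f_S(W,a,x)=\frac1m\sum_{j=1}^m a_j\max\{\langle x,w_j\rangle,0\},\qquad f(V,W,x)=\frac1m\sum_{j=1}^m\langle x,w_j\rangle\mathbf 1[\langle x,v_j\rangle>0].$$

The signs $a_j$ and the orientations $v_j$ stay fixed. The weights $W$ are trained on the loss $L(W)=\frac12\sum_i(f(x_i)-y_i)^2$. The orientations are always i.i.d. standard Gaussians.

**The NTK matrix** Let $\Phi(z)\in\mathbb R^{n\times d}$ have rows $x_i^\top\mathbf 1[\langle x_i,z\rangle>0]$. Set

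$$A(z)=\Phi(z)\Phi(z)^\top,\qquad H=\mathbb E A(z),\qquad H_V=\frac1m\sum_{j=1}^mA(v_j).$$

The smallest eigenvalues of $H$ and $H_V$ are denoted by $\lambda(X)$ and $\lambda_V$. The matrix $H_V$ is also the NTK matrix of a standard network initialized at $V$. For $q\in\mathbb R^n$ define

$$F_q(z)=\Phi(z)^\top q=\sum_i q_ix_i\mathbf 1[\langle x_i,z\rangle>0].$$

This function is constant on activation cones, and $q^\top Hq=\mathbb E\|F_q\|^2$.

**Worst-case data** We call $X$ *$\lambda$-regular* if $\lambda(X)\ge\lambda$ and $\|x_i+x_j\|\ge\lambda$ for all $i\ne j$. The second condition only excludes nearly antipodal pairs. It is automatic for nonnegative data, and for data with a bias coordinate $1/\sqrt2$.

For $0<\Delta\le\sqrt2$, we call $X$ *$\Delta$-separated* if $\|x_i\pm x_j\|\ge\Delta$ for all $i\neq j$. If $x_i,x_j$ form an angle $\theta$, then testing $H$ on $e_i-e_j$ gives

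$$\lambda(X)\le\frac12-\frac{(\pi-\theta)\cos\theta}{2\pi}\le\frac{1-\cos\theta}{2}+\frac{\theta}{2\pi}\le\|x_i-x_j\|.$$

Hence $\lambda$-regular data is $\lambda$-separated. We prove our upper bounds for separated data, so they apply to regular data with $\Delta=\lambda$.

### 2.1 CONTRIBUTIONS AND ROADMAP

Our contributions, for worst-case $\lambda$-regular data, are the following.

1) Width $O(n^{1-2/(d(d-1))}\log n/\lambda)$ suffices for $\lambda_V=\Omega(\lambda)$. This improves the matrix Chernoff bound by a power of $n$. It is optimal up to the logarithm for all $\lambda$ below a small constant times $1/n$.

2) The width needed for $\lambda_V>0$ is $\Theta(n^{1-1/(d-1)}/\lambda)$. This closes the regression width gap for convex networks in every fixed dimension $d\geq3$. Letting $d$ grow shows that the exponent of $n$ in the dimension-free bound $O(n\log n/\lambda)$ cannot be lowered.

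3) Fitting all targets and fitting them at the NTK rate therefore require polynomially different widths. For $d=3$ these are $n^{1/2}/\lambda$ and $n^{2/3}/\lambda$.

Complete proofs are in the appendix. The paper is organized as follows.

• In Section 3, we prove the upper bound for invertibility.

• In Section 4, we prove the upper bound for the smallest eigenvalue.

• In Section 5, we derive the consequences for gradient descent.

• In Section 6, we give the two data examples that match the upper bounds.

## 3 CONES AND THE RANK OF THE NTK MATRIX

A vector $q$ lies in the kernel of $H_V$ exactly when $F_q$ vanishes on every sampled cone. The next lemma shows that vectors with larger support are detected by a larger share of the cones.

**Lemma 3.1.** *If $X$ is $\Delta$-separated and $q$ has $r\ge1$ nonzero entries, then $P(F_q\neq0)\ge c\Delta r^{1/k}$.*

Thus the kernel shrinks quickly while its dimension is large. Summing the waiting times gives the first threshold.

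**Theorem 3.2.** *Let $X$ be $\Delta$-separated and $\delta\in(0,1)$. If $m\ge Cn^{1-1/(d-1)}\Delta^{-1}\ln(2/\delta)$, then $\lambda_V>0$ with probability at least $1-\delta$.*

## 4 THE SMALLEST EIGENVALUE OF THE NTK AT FINITE WIDTH

The factor $n$ in the matrix Chernoff bound accounts for rare orientations that have a large effect on $H$. We show that these can be discarded. The first ingredient is an uncertainty principle: no small set of orientations is needed to keep the smallest eigenvalue large.

**Lemma 4.1.** *There are $c_0,c_1>0$ such that for every $\Delta$-separated $X$ and every measurable $\mathcal B\subseteq\mathbb R^d$ with $P(\mathcal B)\le c_0\Delta n^{2/k-1}$,*
$$\mathbb E\big[A(z)\mathbf 1[z\notin\mathcal B]\big]\succeq c_1\Delta I .$$
*In particular, $\lambda(X)\ge c_1\Delta$.*

The second ingredient concerns the leverage score $\tau(z)=\operatorname{tr}(A(z)H^{-1})$. It can only be large if the hyperplane $z^\perp$ passes near many data points. Busemann's inequality limits how often this happens.

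**Lemma 4.2.** *If $X$ is $\Delta$-separated, then $\|\tau\|_{L^d}\le C(n/\Delta)^{1-1/d}$.*

Discarding orientations increases the leverage of the remaining ones, which could start a cascade. The third ingredient shows that the cascade stays small.

**Lemma 4.3.** *Let $H\succ0$ and $T,\epsilon>0$. There are weights $\rho:\mathbb R^d\to(0,1]$ such that $\Sigma=\epsilon I+\mathbb E[\rho A]$ satisfies*
$$\rho(z)\operatorname{tr}(A(z)\Sigma^{-1})\le T\ \text{ for all }z,\qquad P(\rho<1)\le\big(4\|\tau\|_{L^d}/T\big)^d.$$

These weights are only used in the analysis. The three lemmas fit together when $(n/\Delta)^{d-1}T^{-d}\approx\Delta n^{2/k-1}$, which determines the exponent.

**Theorem 4.4.** *Let $X$ be $\Delta$-separated and $\delta\in(0,1)$. If*
$$m\ge C\,n^{1-\frac2{d(d-1)}}\,\Delta^{-1}\ln(2n/\delta),$$
*then $\lambda_V\ge c\Delta$ with probability at least $1-\delta$.*

## 5 GRADIENT DESCENT CONVERGENCE RESULTS

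The following reduction is known in substance (Munteanu et al., 2022; Anonymous). We state the version that we need. The *coupled initialization at scale $\beta$* is the standard network of width $2m$ that contains every vector $\beta v_j$ twice, with opposite output signs.

**Lemma 5.1.** *Gradient descent on the convex network, with $W_0=0$ and step size $m/n$, satisfies*
$$\max_{y\neq0}\frac{L(W_t)}{L(W_0)}=(1-\lambda_V/n)^{2t}.$$
*If $\lambda_V>0$ and $\beta\min_{i,j}|\langle x_i,v_j\rangle|>n/\lambda_V$, then gradient descent on the coupled standard network with step size $2m/n$ has the same outputs on $X$ at all times.*

So at the width of Theorem 3.2, the loss tends to zero for all targets. For the standard network this holds for all sufficiently large $\beta$. Theorem 4.4 also gives the rate.

**Corollary 5.2.** *Let $X$ be $\lambda$-regular and $m\ge Cn^{1-2/(d(d-1))}\lambda^{-1}\ln(2n/\delta)$. With probability at least $1-2\delta$, for all targets and all $t$,*
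$$L(W_t)\le(1-c\lambda/n)^{t}L(W_0).$$
*This holds for the convex network, and for the coupled standard network at any scale $\beta\ge Cn^2m/(\delta\lambda)$.*

## 6 TWO DATA EXAMPLES

**The small grid and the width needed for zero error** Place $n$ points on a grid of spacing about $\lambda$ in a small cap. Only an $O(\lambda n^{1/k})$ fraction of the neurons cut the cap, and the others act linearly on it.

**Theorem 6.1.** *Let $n\ge4d$ and $0<\lambda\le cn^{-1/(d-1)}$. There is a $\lambda$-regular dataset of $n$ points such that for every $m$,*
$$\Pr[\lambda_V>0]\le Cm\lambda\big/n^{1-1/(d-1)}.$$

By a volume argument, every $\lambda$-regular dataset has $\lambda\le Cn^{-1/(d-1)}$. The theorem therefore covers the whole range of $\lambda$ up to a constant.

**The projective grid and the width needed for the NTK rate** Let $q$ alternate in sign on a grid. Then most of the energy of $F_q$ lies on a few families of almost parallel hyperplanes. A projective map turns each family into a pencil whose members pass close to a common axis. We fill a thin neighborhood of each axis with additional data points. Every neuron in a pencil now has large leverage, so a small change of $q$ cancels what this neuron observes.

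To state this, index the coordinates of $\mathbb R^d$ by $0,\dots,k$, and write $x^\perp$ for the last $k$ coordinates of $x$. Let $\phi(z)$ be column $0$ of $\Phi(z)$, and set $\tau_0(z)=\phi(z)^\top H^{-1}\phi(z)$.

**Lemma 6.2.** *Let $\ell\ge K\ge C$ be integers. Put $R=\ell^{2/d}$ and $D=R\ell$, and let $0<h\le c/(KD)$. There are a $ch$-separated dataset of at most $CK^{d+1}\ell^k$ points, a unit vector $q$, and a set $\mathcal B$ with the following properties, where $f=\phi^\top q$:*

*(1) every point satisfies $x_{i,0}\ge1/\sqrt2$ and $\|x_i^\perp\|\le CKhD$;*

*(2) $\mathbb Ef^2\le Ch$ and $\mathbb E[f^2\mathbf 1_{\mathcal B^c}]+\mathbb E\|F_q^\perp\|^2\le Ch(K^{-1}+R^{-2})$;*

*(3) $\tau_0(z)\ge c\ell^k/(Rh)$ for all $z\in\mathcal B$.*

This yields the converse of Theorem 4.4.

**Theorem 6.3.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $d$, with the following property. For all $n\ge1/c_\varepsilon$ and $0<\lambda\le c_\varepsilon/n$, there is a $\lambda$-regular dataset of at most $n$ points such that*
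$$m\le c_\varepsilon\, n^{1-\frac2{d(d-1)}}\big/\lambda\quad\Longrightarrow\quad\Pr[\lambda_V\le\varepsilon\lambda]\ge1-\varepsilon.$$

## 7 CONCLUSION

In every fixed dimension $d\geq3$, we determined the worst-case width at which the NTK matrix becomes invertible. Up to one logarithm, we also determined the larger width at which it retains its smallest eigenvalue. The lower bounds concern the kernel at initialization, and hence training with frozen activations. They do not exclude that feature learning succeeds with fewer neurons. It remains open whether the logarithm in Theorem 4.4 is needed, and what the exact eigenvalue threshold is for $1/n\ll\lambda\ll n^{-1/(d-1)}$.

## REFERENCES

Anonymous. NTK with convex two-layer ReLU networks. Manuscript.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017a.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017b.

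K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.

H. Busemann. Volume in terms of concurrent cross-sections. *Pacific J. Math.*, 1953.

A. Carbery, T. Hänninen, and S. Valdimarsson. Multilinear duality and factorisation for Brascamp–Lieb-type inequalities. *J. Eur. Math. Soc.*, 2023.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

J. Fiat, E. Malach, and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv, 2019.

R. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. *Adv. Math.*, 2007.

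A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

K. Karhadkar, M. Murray, and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*, 2024.

A. Mishkin, A. Sahiner, and M. Pilanci. Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. *ICML*, 2022.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

A. Munteanu, S. Omlor, Z. Song, and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.

F. Narcowich and J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*, 1991.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.

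Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv, 2019.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A CONES AND THE RANK OF THE NTK MATRIX

Let $\sigma_{ij}$ be the sine of the angle between $x_i$ and $x_j$. It is within a factor $\sqrt2$ of $\min_\pm\|x_i\pm x_j\|$. For $\Delta$-separated data, comparing volumes of caps shows that the $r$-th smallest of the numbers $\sigma_{ij}$, $j\ne i$, is at least $c\Delta r^{1/k}$. Since $d>k\ge2$, for every $J\subseteq[n]\setminus\{i\}$ we obtain

$$\sum_{j\in J}\sigma_{ij}^{-1}\le C|J|^{1-1/k}/\Delta,\qquad\sum_{j\ne i}\sigma_{ij}^{-d}\le C\Delta^{-d}.\tag{1}$$

*Proof of Lemma 3.1.* Let $z,g$ be independent standard Gaussians and put $z'=z\cos\eta+g\sin\eta$. Here $\eta=\kappa\Delta r^{1/k-1}$ for a small constant $\kappa$. For $i$ in the support of $q$, let $E_i$ be the event that $z$ and $z'$ give different activations on $x_i$. Then $\Pr[E_i]=\eta/\pi$.

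The event $E_i$ implies $|\langle x_i,z\rangle|\le|\langle x_i,g\rangle|\tan\eta$. The pair $(\langle x_i,z\rangle,\langle x_j,z\rangle)$ has density at most $1/(2\pi\sigma_{ij})$. Conditioning on $g$ therefore gives $\Pr[E_i\cap E_j]\le C\eta^2/\sigma_{ij}$. By (1), exactly one of the events occurs with probability at least

$$r\big(\eta/\pi-C\eta^2r^{1-1/k}/\Delta\big)\ge r\eta/(2\pi).$$

In that case $F_q(z)-F_q(z')=\pm q_ix_i\ne0$. Both $z$ and $z'$ are standard Gaussians, so $2P(F_q\ne0)\ge r\eta/(2\pi)$. $\square$

*Proof of Theorem 3.2.* Add orientations one at a time. If the current kernel has dimension $r\geq1$, it contains a vector with at least $r$ nonzero entries. By Lemma 3.1, the next orientation lowers the dimension with probability at least $c\Delta r^{1/k}$. The expected number of orientations needed for full rank is thus at most

$$\sum_{r=1}^n\frac{C}{\Delta r^{1/k}}\le Cn^{1-1/k}/\Delta.$$

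A block of twice this size has full rank with probability at least $1/2$. Use $\lceil\log_2(1/\delta)\rceil$ independent blocks. $\square$

## B THE SMALLEST EIGENVALUE OF THE NTK AT FINITE WIDTH

### B.1 THE UNCERTAINTY PRINCIPLE

*Proof of Lemma 4.1.* Fix a unit vector $q$ and put $r_0=1/(8d)$. The sphere is covered by $C$ caps of radius $r_0/4$. Hence there is a unit vector $o$ such that

$$J=\{i:\|x_i-o\|\le r_0/4\}\quad\text{satisfies}\quad\sum_{i\in J}q_i^2\ge c.$$

Let $o_1,\dots,o_k$ be an orthonormal basis of $o^\perp$, and let $\Omega_l\subset\mathbb R^d$ be the ball of radius $r_0$ around $o_l$. Let $\chi_l:\mathbb R^d\to[0,1]$ be translates of one smooth function, supported in $\Omega_l$ and equal to $1$ within distance $3r_0/4$ of $o_l$. Put $\eta=\kappa\Delta$ for a small constant $\kappa$.

*Step 1: localization.* Set $\alpha_i=\langle x_i,o\rangle$ and

$$\psi_i(t)=\sum_{r=0}^d(-1)^r\binom dr\mathbf 1[t+r\eta\alpha_i>0],\qquad\Psi_i(z)=\psi_i(\langle x_i,z\rangle).$$

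The function $\psi_i$ is bounded by $2^d$ and supported in $[-d\eta,d\eta]$. It is orthogonal to polynomials of degree at most $d-2$, because a $d$-th difference annihilates their antiderivatives.

For $i\in J$ we have $\alpha_i\ge1/2$ and $|\langle x_i,o_l\rangle|\le r_0/4$, and $\psi_i=-1$ on $(-\eta\alpha_i,0]$. Consequently

$$\mathbb E\Psi_i^2\le C\eta\ \text{ for all }i,\qquad\mathbb E[\chi_l\Psi_i^2]\ge c\eta\ \text{ for }i\in J.\tag{2}$$

We claim that for $i\ne j$ and $\chi\in\{1,\chi_1,\dots,\chi_k\}$,

$$|\mathbb E[\chi\Psi_i\Psi_j]|\le C\eta(\eta/\sigma_{ij})^d.\tag{3}$$

Choose a unit vector $e\perp x_j$ with $\langle e,x_i\rangle=\sigma_{ij}$, and integrate first along a line $z'+\mathbb Re$ with $z'\perp e$. On this line $\Psi_j$ is constant. The function $\Psi_i$ is supported on an interval of length $2d\eta/\sigma_{ij}$ and is orthogonal to polynomials of degree at most $d-2$. The $(d-1)$-th derivative of $\chi$ times the Gaussian density is at most $Ce^{-\|z'\|^2/4}$ in absolute value. By Taylor's theorem, the line integral is at most

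$$C|\Psi_j(z')|(\eta/\sigma_{ij})^de^{-\|z'\|^2/4}$$

in absolute value. Integration over $z'$ gives (3).

By (1), the symmetric matrix formed by the right-hand sides of (3), with zero diagonal, has row sums at most $C\kappa^d\eta$. Its operator norm obeys the same bound.

*Step 2: assigning points to directions.* Let $S(z)=\{i\in J:|\langle x_i,z\rangle|\le d\eta\}$. If $z_l\in\Omega_l$ for each $l$, then

$$|S(z_1)\cap\dots\cap S(z_k)|\le1.\tag{4}$$

Indeed, let $i,j$ lie in the intersection and put $v=x_i-x_j$. Then $|\langle v,o_l\rangle|\le2d\eta+r_0\|v\|$. Since $v\perp x_i+x_j$, also $|\langle v,o\rangle|\le r_0\|v\|$. Summing gives $\|v\|\le4d^2\eta<\Delta$, so $i=j$.

Consider numbers $\theta_{il}\ge0$ with $\sum_l\theta_{il}=1$ for each $i\in J$. There are only finitely many sets $S(z)$, so the minimax theorem gives

$$\min_\theta\sum_{l=1}^k\max_{z\in\Omega_l}\sum_{i\in S(z)}\theta_{il}|q_i|=\max_{\nu_1,\dots,\nu_k}\sum_{i\in J}|q_i|\min_l\pi_{il}.$$

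Here $\nu_l$ ranges over distributions on $\Omega_l$, and $\pi_{il}=\Pr_{z\sim\nu_l}[i\in S(z)]$. Drawing the $z_l$ independently in (4) shows that $\sum_i\prod_l\pi_{il}\le1$. By Hölder's inequality, the right-hand side is at most $\|q\|_{k/(k-1)}\le n^{1/2-1/k}$. Fix a minimizing $\theta$.

*Step 3: a bounded test function.* Define

$$G(z)=\sum_{i=1}^nq_i\alpha_i\Psi_i(z)=\sum_{r=0}^d(-1)^r\binom dr\langle o,F_q(z+r\eta o)\rangle,\qquad Q=\sum_{l=1}^k\chi_l\sum_{i\in J}\theta_{il}q_i\Psi_i.$$

Steps 1 and 2 give

$$\|G\|_{L^2},\ \|Q\|_{L^2}\le C\sqrt\eta,\qquad\|Q\|_{L^\infty}\le2^dn^{1/2-1/k},\qquad\mathbb E[GQ]\ge c\eta-C\kappa^d\eta.$$

Fix $\kappa$ so small that $\mathbb E[GQ]\ge c_2\eta$ for a constant $c_2>0$.

The function $Q$ is supported in the ball $U$ of radius $2$ around the origin. Let $\mathcal B'$ be the set of $z\in U$ such that $z+r\eta o\in\mathcal B$ for some $r\in\{0,\dots,d\}$. On $U$, these shifts change the Gaussian density by at most a constant factor. Thus $P(\mathcal B')\le CP(\mathcal B)$, and for small $c_0$,

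$$\mathbb E\big[|GQ|\mathbf 1_{\mathcal B'}\big]\le C\sqrt\eta\; n^{1/2-1/k}\sqrt{P(\mathcal B)}\le c_2\eta/2.$$

On $U\setminus\mathcal B'$, the function $G$ only uses values of $F_q$ outside $\mathcal B$. Therefore

$$c_2\eta/2\le\|Q\|_{L^2}\|G\mathbf 1_{U\setminus\mathcal B'}\|_{L^2}\le C\sqrt\eta\,\big(\mathbb E[\|F_q\|^2\mathbf 1_{\mathcal B^c}]\big)^{1/2}.$$

Squaring proves the lemma. $\square$

### B.2 MOMENTS OF THE LEVERAGE SCORE

We use two published facts.

**Fact B.1** (Bach, 2017a, Appendix D.2). *The integral operator with kernel $\max\{\langle x,z\rangle,0\}$ on $\mathcal S^{d-1}$ acts on spherical harmonics of degree $r$ by a scalar $\mu_r$. For even $r$, $|\mu_r|\ge c(1+r)^{-(d+2)/2}$.*

**Fact B.2** (Busemann, 1953; for Borel sets, Gardner, 2007). *Every bounded Borel set $E\subset\mathbb R^d$ satisfies*
$$\int_{\mathcal S^{d-1}}\operatorname{vol}_{d-1}(E\cap z^\perp)^d\,dz\le C\operatorname{vol}_d(E)^{d-1}.$$

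*Proof of Lemma 4.2.* For a function $g$ on the sphere, put

$$\|g\|_*=\sup_{q\ne0}\frac{\sum_iq_ig(x_i)}{\sqrt{q^\top Hq}}.$$

Then $\tau(z)$ is the sum of $\|x\mapsto\langle e,x\rangle\mathbf 1[\langle x,z\rangle>0]\|_*^2$ over the $d$ standard basis vectors $e$. We may assume $\|z\|=1$.

*Step 1: smooth even functions.* The map $F_q$ is almost everywhere the gradient of the $1$-homogeneous function $\sum_iq_i\max\{\langle x_i,\cdot\rangle,0\}$. Split this gradient into radial and tangential parts, and expand in orthonormal spherical harmonics $Y_{r,l}$. This gives

$$q^\top Hq=\sum_{r,l}\big(1+r(r+d-2)\big)\mu_r^2\Big(\sum_iq_iY_{r,l}(x_i)\Big)^2.$$

For smooth even $g$, Fact B.1 and the Cauchy–Schwarz inequality yield

$$\|g\|_*^2\le C\sum_{r,l}(1+r)^d\hat g_{r,l}^2\le C\|g\|_{L^2(\mathcal S^{d-1})}\|g\|_{W^{d,2}(\mathcal S^{d-1})}.$$

In particular, if $s\le1$ and all derivatives of $g$ of order $j\le d$ are bounded by $Cs^{-j}$, then

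$$\|g\|_*^2\le Cs^{-d}\operatorname{vol}_{d-1}(\operatorname{supp}g).\tag{5}$$

*Step 2: decomposing an activation.* Let $\zeta:\mathbb R\to[-1,1]$ be smooth and odd, with $\zeta(t)=1$ for $t\ge1$. Put $s_j=2^{-j}$, and let $j_0\geq0$ be minimal with $s_{j_0}\le\Delta$. Write

$$\mathbf 1[t>0]=\frac12+\frac{\zeta(t)}2+\sum_{j=1}^{j_0}\frac{\zeta(t/s_j)-\zeta(t/s_{j-1})}2+\operatorname{rem}(t).$$

The remainder is bounded by $1$ and supported in $|t|\le s_{j_0}$. Substitute $t=\langle x,z\rangle$ and multiply by $\langle e,x\rangle$.

The first term has norm at most $1$, since $\frac12\sum_iq_ix_i=\mathbb EF_q$. The second has norm at most $C$ by (5).

For the other terms, let $X_s$ be a maximal $s$-separated subset of $X$, and set

$$M_s(z)=|\{x\in X_s:|\langle x,z\rangle|\le4s\}|.$$

Multiply the term of scale $s=s_j$ by a smooth even cutoff that equals $1$ on $\pm X$, vanishes at distance greater than $s$ from $\pm X$, and has $l$-th derivatives $O(s^{-l})$. Such a cutoff is obtained by mollification, and it leaves $\|\cdot\|_*$ unchanged. The product is even, and its support is covered by $2M_s(z)$ caps of radius $2s$. By (5), its squared norm is at most $CM_s(z)/s$.

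Finally, $X_{s_{j_0}}=X$ and $\lambda(X)\ge c_1\Delta$, so the remainder has squared norm at most $CM_{s_{j_0}}(z)/\Delta$. Altogether,

$$\sqrt{\tau(z)}\le C+C\sum_{j=0}^{j_0}\sqrt{M_{s_j}(z)/s_j}.\tag{6}$$

*Step 3: counting points near a hyperplane.* Let $U_s$ be the union of the caps of radius $8s$ around the points of $X_s$. These caps have bounded overlap. Each cap counted by $M_s(z)$ meets $z^\perp$ in $(d-2)$-dimensional volume at least $cs^{d-2}$. Moreover, $\operatorname{vol}_{d-1}(U_s)\le Cns^{d-1}$. Fact B.2, applied to $\{tx:x\in U_s,\ 0\le t\le1\}$, gives

$$s^{d(d-2)}\,\mathbb EM_s^d\le C(ns^{d-1})^{d-1}.$$

This is equivalent to $\|M_s/s\|_{L^d}\le C(n/s)^{1-1/d}$. Take $L^{2d}$ norms in (6) and sum the geometric series, using $s_{j_0}\ge\Delta/2$. $\square$

### B.3 REWEIGHTING AND CONCENTRATION

*Proof of Lemma 4.3.* For $\Sigma\succ0$ put $\rho_\Sigma=T/\max\{T,\operatorname{tr}(A\Sigma^{-1})\}$. The map $\Sigma\mapsto\epsilon I+\mathbb E[\rho_\Sigma A]$ is continuous and preserves the compact convex set $\{\epsilon I\preceq\Sigma\preceq\epsilon I+H\}$. By Brouwer's theorem it has a fixed point $\Sigma$. The weights $\rho=\rho_\Sigma$ satisfy the first claim.

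Let $\mathcal B=\{\rho<1\}$, and let a tilde denote multiplication by $H^{-1/2}$ on both sides. Let $\Pi$ project onto the eigenvectors of $\tilde\Sigma$ with eigenvalue below $1/2$. Since $I-\tilde\Sigma\preceq\mathbb E[\tilde A\mathbf 1_{\mathcal B}]$,

$$\tfrac12\operatorname{rank}\Pi\le\operatorname{tr}\big(\Pi(I-\tilde\Sigma)\big)\le\mathbb E[\tau\mathbf 1_{\mathcal B}].$$

We also have $\tilde\Sigma^{-1}\preceq2I+\Pi\tilde\Sigma^{-1}\Pi$ and $\mathbb E[\rho\tilde A]\preceq\tilde\Sigma$. Hence

$$TP(\mathcal B)=\mathbb E\big[\mathbf 1_{\mathcal B}\,\rho\operatorname{tr}(\tilde A\tilde\Sigma^{-1})\big]\le2\mathbb E[\tau\mathbf 1_{\mathcal B}]+\operatorname{rank}\Pi\le4\mathbb E[\tau\mathbf 1_{\mathcal B}].$$

By Hölder's inequality, the last expression is at most $4\|\tau\|_{L^d}P(\mathcal B)^{1-1/d}$. Rearranging gives the second claim. $\square$

*Proof of Theorem 4.4.* Apply Lemma 4.3 with $\epsilon=c_1\Delta/4$ and $T=C_1n^{1-2/(dk)}/\Delta$. For a large constant $C_1$ we have $T\geq1$, and Lemma 4.2 gives $P(\rho<1)\le c_0\Delta n^{2/k-1}$. Lemma 4.1 then implies $\Sigma\succeq c_1\Delta I$.

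The matrices
$$Z_j=\Sigma^{-1/2}\big(\epsilon I+\rho(v_j)A(v_j)\big)\Sigma^{-1/2}$$
are independent and positive semidefinite, with mean $I$ and norm at most $2T$. For such matrices, the matrix Chernoff bound (Tropp, 2012) states that $\frac1m\sum_jZ_j\succeq I/2$ except with probability at most $ne^{-m/(16T)}$. This is at most $\delta$. Since $\rho\le1$, we conclude that

$$H_V\succeq\Sigma/2-\epsilon I\succeq c_1\Delta I/4.\qquad\square$$

## C GRADIENT DESCENT CONVERGENCE RESULTS

*Proof of Lemma 5.1.* Let $r_t$ be the residual vector. One step changes $w_j$ by $-F_{r_t}(v_j)/n$, so $r_{t+1}=(I-H_V/n)r_t$. Since $0\preceq H_V\preceq nI$, the first claim follows. Each weight moves in total by at most

$$\sum_t\|r_t\|/\sqrt n\le\sum_t(1-\lambda_V/n)^t=n/\lambda_V.$$

We show by induction that the $j$-th pair of standard neurons equals $\beta v_j\pm w_j(t)$. By the condition on $\beta$, both vectors have the same activations on $X$ as $v_j$. The two networks thus have equal outputs. With step size $2m/n$, the two neurons change by $\mp F_{r_t}(v_j)/n$, which completes the induction. $\square$

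*Proof of Corollary 5.2.* By a union bound, $\min_{i,j}|\langle x_i,v_j\rangle|>\delta/(nm)$ with probability at least $1-\delta$. Combine Theorem 4.4 with Lemma 5.1. $\square$

## D TWO DATA EXAMPLES

Both examples use the map

$$x(u)=(1,hu)/\nu(u),\qquad\nu(u)=\|(1,hu)\|,$$

on points $u\in\mathbb R^k$ with $h\|u\|\le1$. Points at mutual distance at least $1/2$ are mapped to a $ch$-separated set whose $0$-th coordinates are at least $1/\sqrt2$. By Lemma 4.1, this set is $c_3h$-regular for a constant $c_3>0$.

Write an orientation as $z=(-ht,\omega)$. It is active on $x(u)$ exactly when $\langle\omega,u\rangle>t$. The density of $(\omega,t)$ is at most $Che^{-\|\omega\|^2/2}$.

### D.1 THE SMALL GRID

*Proof of Theorem 6.1.* Take $h=\lambda/c_3$ and $n$ points of $\mathbb Z^k$ of norm at most $Cn^{1/k}$. An orientation whose activation is not constant on the data satisfies $|t|\le Cn^{1/k}\|\omega\|$. This has probability at most $C\lambda n^{1/k}$.

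Let $N$ be the number of such orientations in $V$. All others have $\Phi(v_j)\in\{0,X\}$, so $\operatorname{rank}H_V\le d(N+1)$. Full rank therefore requires $N\ge n/(2d)$. Markov's inequality gives the claim. $\square$

### D.2 THE PROJECTIVE GRID

For a finitely supported $b:\mathbb Z^k\to\mathbb R$, define

$$\partial b(p)=b(p)-b(p-e_2),\qquad\hat b(\xi)=\sum_pb(p)e^{-\mathbf i\langle\xi,p\rangle},\qquad f_b(\omega,t)=\sum_pb(p)\mathbf 1[\langle\omega,p\rangle>t].$$

Let $d\mu=e^{-\|\omega\|^2/8}\,d\omega\,dt$. We write $p_lb$ for the function $p\mapsto p_lb(p)$.

**Lemma D.1.** *Let $b$ be supported in the ball of radius $r\ge1$ around the origin, and let $a=\partial^{d+1}b$. For every measurable cone $\Gamma=-\Gamma\subseteq\mathbb R^k$,*

$$\int_{\omega\in\Gamma}f_a^2\,d\mu\le C\int_\Gamma\frac{|\hat b(\xi)|^2}{(1+\|\xi\|)^d}\,d\xi\le C\|b\|^2.$$

*Moreover, $a$ and all $p_la$ sum to zero, and $\int f_{p_la}^2\,d\mu\le Cr^2\|b\|^2$.*

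*Proof.* The values of $a$ sum to zero, so $f_a(\omega,\cdot)$ has compact support. Plancherel's theorem gives

$$\int f_a^2\,dt=\frac1\pi\int_0^\infty|\hat a(s\omega)|^2s^{-2}\,ds.$$

Integrate over $\omega\in\Gamma$ against $e^{-\|\omega\|^2/8}$ and substitute $\xi=s\omega$. The result is $C\int_\Gamma|\hat a(\xi)|^2\|\xi\|^{-d}d\xi$. Now $|\hat a(\xi)|\le\min\{2,\|\xi\|\}^{d+1}|\hat b(\xi)|$ gives the first inequality. The second follows from Parseval's identity on each period cell of $\hat b$, since $d>k$.

The same argument applies with $\partial^d$ in place of $\partial^{d+1}$. For $l\ne2$ we have $p_la=\partial^{d+1}(p_lb)$. For $l=2$ we have

$$p_2a=\partial^{d+1}(p_2b)-(d+1)\,\partial^db(\cdot-e_2).$$

These identities give the remaining claims. $\square$

*Proof of Lemma 6.2.* Since $\ell\ge K\ge C$, we may assume that $R$ exceeds any required constant and that $R\le\ell/2$.

*Step 1: the oscillating vector.* The first part of the dataset consists of the points $x(u(p))$, where

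$$u(p)=\frac{p}{1+p_1/D},\qquad p\in\{0,\dots,\ell+d\}^k.$$

The inverse map $u\mapsto u/(1-u_1/D)$ is $2$-Lipschitz on $\|u\|\le C\ell$. So the points $u(p)$ have mutual distance at least $1/2$.

Let $b(p)=(-1)^{p_2}$ on $\{0,\dots,\ell-1\}^k$ and $b(p)=0$ elsewhere, and put $a=\partial^{d+1}b$. Assign to $x(u(p))$ the coefficient

$$\bar q_p=\nu(u(p))(1+p_1/D)\,a(p).$$

Points added later get coefficient zero. Then $\|\bar q\|^2\ge\|a\|^2\ge\ell^k=\|b\|^2$. Set $q=\bar q/\|\bar q\|$.

With $\omega'=\omega-te_1/D$, we have the exact identity

$$F_{\bar q}(z)=\sum_pa(p)\,(1+p_1/D,\ hp)\,\mathbf 1[\langle\omega',p\rangle>t].$$

The functions $f_a(\omega',t)$ and $f_{p_la}(\omega',t)$ vanish unless

$$|t|\le C\ell\|\omega'\|.\tag{7}$$

Under (7) we have $\|\omega\|\ge\|\omega'\|/2$. The shear $(\omega,t)\mapsto(\omega',t)$ preserves volume, so the density of $(\omega',t)$ is at most $Che^{-\|\omega'\|^2/8}$ there. Lemma D.1 and $h\le1/D$ yield

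$$\mathbb Ef_a(\omega',t)^2\le Ch\ell^k,\qquad\mathbb E\|F_{\bar q}-f_a(\omega',t)e_0\|^2\le Ch\ell^kR^{-2}.\tag{8}$$

*Step 2: the informative orientations.* Let $\Xi$ be the set of points of $\pi e_2+2\pi\mathbb Z^k$ of norm at most $K$. Let $\Gamma$ be the set of nonzero multiples of vectors $\xi+\zeta$ with $\xi\in\Xi$ and $\|\zeta\|\le K/\ell$. Define $\mathcal B$ by the two conditions $\omega'\in\Gamma$ and (7).

For $\xi\in\pi e_2+2\pi\mathbb Z^k$ and $\zeta\in[-\pi,\pi]^k$,

$$|\hat b(\xi+\zeta)|^2=\prod_{l=1}^k\frac{\sin^2(\ell\zeta_l/2)}{\sin^2(\zeta_l/2)}.$$

This has integral $(2\pi\ell)^k$ over the cell. The region $\|\zeta\|>K/\ell$ carries at most a fraction $C/K$ of it. The cells with $\|\xi\|>K$ have total weight $\sum(1+\|\xi\|)^{-d}\le C/K$. Lemma D.1, applied to the complement of $\Gamma$, therefore gives

$$\mathbb E\big[f_a(\omega',t)^2\mathbf 1_{\mathcal B^c}\big]\le Ch\ell^k/K.$$

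Together with (8), this proves property (2).

*Step 3: the masking points.* A *column* is a line parallel to $e_2$ whose other coordinates are integers with $|u_1-D|\le R^2$ and $|u_l|\le D$ for $l\ge3$. Since $R^{k+1}=\ell^2$, the number of columns is

$$N=\Theta(R^2D^{k-2})=\Theta(\ell^k/R).$$

Every $\xi\in\Xi$ has $|\xi_2|\ge\pi$. Each column thus contains a unique point $u^*$ with $\langle\xi,u^*\rangle=0$, and $\|u^*\|\le CKD$. For every column and every $\xi\in\Xi$, add the points $x(u)$ for all lattice points $u$ of the column within distance $C_2K^2R$ of $u^*$. The constant $C_2$ is chosen below.

The dataset now has at most $C\ell^k+CK^k\cdot N\cdot K^2R\le CK^{d+1}\ell^k$ points. The new points $u$ all lie in $\mathbb Z^k$ and have $u_1\ge D/2$. So they are at distance at least $1$ from each other and from the first part. All points have $\|u\|\le CKD\le1/h$. This proves the separation and property (1).

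*Step 4: large leverage.* Fix $z\in\mathcal B$. Rescale the equation $\langle\omega,u\rangle=t$ of its hyperplane so that $\omega'=\xi+\zeta$ as in Step 2. Then $|t|\le CK\ell$. At the corresponding point $u^*$ of any column,

$$|\langle\omega,u^*\rangle-t|=\Big|\langle\zeta,u^*\rangle+\frac{t(u_1^*-D)}{D}\Big|\le\frac{CK^2D}{\ell}+\frac{CK\ell R^2}{D}\le CK^2R.$$

The slope along the column has absolute value $|\xi_2+\zeta_2|\ge1$. For a large constant $C_2$, the hyperplane therefore crosses every column with at least $d+2$ consecutive data points on each side.

In each column choose a lattice point $p$ whose activation differs from the common activation of $p+e_2,\dots,p+(d+1)e_2$. Let $b'$ equal $\pm1$ at these $N$ points and zero elsewhere, and put $a'=\partial^{d+1}b'$. Let $q'$ assign the coefficient $\nu(u)a'(u)$ to each masking point $x(u)$, and zero to all other points.

Each column contributes $\pm1$ to $\langle q',\phi(z)\rangle$. We choose the signs of $b'$ so that $\langle q',\phi(z)\rangle=N$. By Lemma D.1,

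$$q'^\top Hq'\le ChN(1+h^2K^2D^2)\le ChN.$$

The Cauchy–Schwarz inequality now gives $\tau_0(z)\ge N^2/(q'^\top Hq')\ge cN/h$, which is property (3). $\square$

*Proof of Theorem 6.3.* Let $K$ be a large integer depending on $\varepsilon$ and $d$, and set $h=\lambda/c_3$. Choose the largest $\ell$ for which the size bound in Lemma 6.2 is at most $n$. For small $c_\varepsilon$ the assumptions of that lemma hold, since $D\le\ell^k\le n$. The resulting dataset is $\lambda$-regular.

Let $T=c\ell^k/(Rh)$ be the bound in property (3). Then

$$T\ge c_K\,n^{1-2/(dk)}/\lambda$$

for some $c_K>0$ depending only on $K$ and $d$. We may assume $m\le T$.

We correct $q$ so that it becomes almost invisible to the sampled orientations in $\mathcal B$. Define

$$Y_j=\begin{cases}f(v_j)\,H^{-1}\phi(v_j)/\tau_0(v_j)&\text{if }v_j\in\mathcal B,\\0&\text{otherwise,}\end{cases}\qquad Y=\sum_{j=1}^mY_j.$$

Write $\|y\|_H^2=y^\top Hy$. By property (3), $\|Y_j\|_H^2\le f(v_j)^2/T$. Since $\mathbb E\phi\phi^\top\preceq H$, the Cauchy–Schwarz inequality gives

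$$\|\mathbb EY_j\|_H\le\|f\mathbf 1_{\mathcal B}/\tau_0\|_{L^2}\le\|f\|_{L^2}/T.$$

By independence, every $J\subseteq[m]$ satisfies

$$\mathbb E\Big\|\sum_{j\in J}Y_j\Big\|_H^2\le\Big(\frac mT+\frac{m^2}{T^2}\Big)\mathbb Ef^2\le C\lambda\,\frac mT.\tag{9}$$

In particular, $\mathbb E\|Y\|^2\le Cm/T$.

Now decompose
$$F_{q-Y}(v_j)=F_{q-Y_j}(v_j)-F_{Y-Y_j}(v_j).$$
The vector $Y-Y_j$ is independent of $v_j$. So the second term has mean square $\mathbb E\|Y-Y_j\|_H^2$, which is bounded by (9).

By the definition of $Y_j$, the first term has $0$-th coordinate $f(v_j)\mathbf 1[v_j\notin\mathcal B]$. Its other coordinates are $F_q^\perp(v_j)-F_{Y_j}^\perp(v_j)$. By property (1),

$$\|F_{Y_j}^\perp(v_j)\|^2\le\Big(\sum_i\|x_i^\perp\|^2\Big)\frac{f(v_j)^2}{\lambda T}\le CK^{d+3}h^2D^2R\,f(v_j)^2\le CK^{d+3}(\lambda n)^2f(v_j)^2.$$

The last step uses $D^2R=\ell^{2+6/d}\le\ell^{2k}\le n^2$. Combining these estimates with property (2), we obtain

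$$\mathbb E\big[(q-Y)^\top H_V(q-Y)\big]\le C\lambda\vartheta,\qquad\vartheta=\frac1K+\frac1{R^2}+K^{d+3}(\lambda n)^2+\frac mT.$$

By Markov's inequality, with probability at least $1-C\sqrt\vartheta$ the quadratic form is at most $\sqrt\vartheta\,\lambda$ and $\|Y\|\le1/2$. In that case $\|q-Y\|\ge1/2$, so $\lambda_V\le4\sqrt\vartheta\,\lambda$.

Choosing first $K$ large and then $c_\varepsilon$ small makes $\vartheta$ as small as required. $\square$
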